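# Wrong substitution models give full posterior support to many false clades in almost every large phylogeny

Claude

*Autonomous unpublished manuscript*

**Significance.** Bayesian analyses of long sequence alignments often assign probability one to clades that cannot all be correct. Model misspecification has been blamed, but the theory has rested on near-ties between trees and on small, specially chosen examples. We prove that the failure is typical. On almost every large birth–death tree, a model that omits some of the true site processes favors a number of false clades proportional to the number of species. This happens even under an exact molecular clock, and more data do not help.

**Abstract.** Yang and Zhu showed that Bayesian selection among equally wrong models is polarized, and proposed this as a cause of spuriously high posterior probabilities for trees. Their analysis leaves open whether the true tree is usually the least wrong one, in which case overconfidence would be transient. We show that it is not. Consider any finite mixture of reversible substitution processes that fails to include the true site processes, and draw the true tree of $m$ species from a birth–death process. Except with exponentially small probability, every best-fitting tree contains at least $cm$ false clades, for a constant $c>0$. If the topology is identifiable under the model, these clades receive posterior probability tending to one. Maximum likelihood and bootstrap trees also contain at least $cm$ false clades. A similar result holds for large star trees. The cause is an identity: the gain in log likelihood from joining two similar lineages is, to first order, a square of the model error. Neither polytomy priors nor further rate categories remove the effect while the model remains wrong.

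## Introduction

Posterior probabilities for clades have long been regarded as too high (1, 2). Much of the theory concerns the star-tree paradox, in which data from an unresolved tree are analyzed under the correct substitution model. The posterior then fluctuates among datasets and sometimes favors one resolution strongly (3–6).

Yang and Zhu (7) found that misspecification makes matters worse. When two distinct models are equally wrong, the posterior selects one of them with near certainty. They observed this for a four-species star tree with unmodeled rate variation, but not in their three-species example with a clock. In their example of a resolved tree, the true tree was the least wrong and eventually won. Huggins and Miller (8) extended the theory of ties and near-ties, Huang et al. (9) studied the bootstrap, and Xia (10) examined why likelihood resolves four-species stars.

The true tree is not always the least wrong. Likelihood can be inconsistent under particular mixtures of rates or branch lengths (11–13), and under the multispecies coalescent for a particular six-species tree (14). Parsimony can be inconsistent under a clock (15). These examples specify both the model violation and a small tree on which it does harm. They do not say which wrong models are safe, or what happens on a typical tree.

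Here we answer both questions for finite mixture models. To our knowledge, this is the first inconsistency theorem covering all such wrong models and typical large trees, and the first to show that the number of fully supported false clades grows linearly. We state the results and give examples in the main text. The proofs are in the SI Appendix.

## Results

### Problem description

The data are $n$ independent sites from $m$ species, over an alphabet of $\kappa\ge2$ states.

*The true process.* Each site draws a rate matrix $G$ from a fixed distribution and evolves under it along a rooted tree with positive branch lengths. The off-diagonal entries of $G$ are positive and have finite moments of all orders. Reversibility and stationarity are not required. Let $p(x)>0$ be the probability of site pattern $x$.

*The model.* The analysis uses $k$ site classes, with weights and rate matrices $\psi=(w_1,Q_1,\dots,w_k,Q_k)$ ranging over a compact set $\Psi$. Each class is stationary and reversible, with off-diagonal rates at least some $\lambda_0>0$. We also allow an invariable class, $Q=0$, of weight less than one.

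The parameter $\theta$ consists of $\psi$, an unrooted binary topology, and branch lengths in $[0,B]$. The cap $B$ makes the parameter space $\Theta$ compact. Write $f_\theta$ for the pattern distribution. A *best-fitting tree* is a maximizer of

$$\ell(\theta)=\sum_x p(x)\log f_\theta(x).$$

A *clade* of $\theta$ is the split of the species made by an internal branch of positive length. It is *false* if it is not a split of the true tree.

We call the model **wrong** if there are no $\psi\in\Psi$ and $a>0$ such that

$$G\in\{aQ_1,\dots,aQ_k\}\quad\text{with probability one.}\tag{1}$$

The factor $a$ accounts for the unit of branch length. An error in the class weights alone does not count as wrong.

*The prior.* The prior $\Pi_n$ may depend on $n$. We assume only that $n^{-1}\log\Pi_n(U)\to0$ for every nonempty open $U\subset\Theta$. This covers every fixed prior of full support, including polytomy priors (3). It also covers exponential priors on internal branches whose means shrink like $n^{-\alpha}$, $\alpha<1$ (5).

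For statements about individual clades we use an identifiability condition.

**(I)** Best-fitting trees with the same pattern distribution have the same clades.

This holds, for example, for an unknown reversible matrix combined with any fixed set of relative rates and weights (SI Appendix).

### Characterization of Bayesian tree selection

**Theorem 1.** *Fix a true process and a wrong model. Let the true tree be the reconstructed tree of a constant-rate birth–death process, conditioned on a fixed time of origin and on $m$ living species. There are constants $c>0$ and $B_0$ such that, for all $B\ge B_0$ and all large $m$, the following hold with probability at least $1-e^{-cm}$ over the tree.*

*(a) Every best-fitting tree has at least $cm$ false clades.*

*(b) Almost surely as $n\to\infty$, the posterior probability that the tree has at least $cm$ false clades tends to one. So does the proportion of bootstrap trees with this property, and the maximum likelihood tree eventually has it.*

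*(c) If (I) holds, there is a set of at least $cm$ false clades, which may depend on the data, whose joint posterior probability tends to one in probability as $n\to\infty$.*

For models with free weights and a stationary true process, this gives an exact dichotomy. If Eq. 1 holds and $B$ is large enough, the model contains the truth, and under (I) no best-fitting tree has a false clade. If Eq. 1 fails, however slightly, there are linearly many.

Theorem 1 follows from a statement about arbitrary trees. Fix $b>0$. A *$t$-ladder* is a subtree of ten species with the shape $(\cdots((1,2),3),\dots,10)$ in which

- the terminal branches have lengths in $[t,t+t^3]$,
- the internal branches have total length at most $t^3$, and
- the stem has length at least $b$.

It represents a small, recent, rapid radiation, and it is compatible with a strict clock.

**Theorem 2.** *Fix a true process, a wrong model and $b>0$. There is $B_0$ such that, for every sufficiently small $t$, there are integers $N$ and $K$ with the following property. If $B\ge B_0$ and the true tree contains $J$ $t$-ladders, then every best-fitting tree has at least $(J-N)/K$ false clades.*

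Nothing is assumed about the rest of the true tree. The result therefore applies to any random tree model that produces ladders at a positive density, with or without a clock.

The mechanism is as follows. Take two tips of true length $t$ and fitted length $at$, descending from state $Z$. Join their branches for a short distance $\varepsilon$. At a site generated by $G$ and assigned to class $Q$, the expected log likelihood changes, to leading order, by

$$\varepsilon\sum_{z\ne Z}Q_{Zz}\left(\frac{G_{Zz}}{aQ_{Zz}}-1\right)^2.\tag{2}$$

Both tips depart from the model in the same way, so the error enters as a square and its direction does not matter. The model interprets shared error as shared ancestry. The same square underlies score tests for neglected heterogeneity (16, 17). Two tips in the middle of a ladder cannot be joined without contradicting the true tree. Most of the proof consists in showing that no choice of branch lengths, model parameters or surrounding tree can offset the gain.

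The passage from best-fitting trees to posterior probabilities needs neither a unique optimum nor a regular likelihood.

**Proposition 3.** *Let $p$ be any strictly positive pattern distribution.*

*(a) Almost surely, the posterior probability that the tree contains all the clades of some best-fitting tree tends to one. So does the proportion of bootstrap trees with this property, and the maximum likelihood tree eventually has it.*

*(b) Under (I), there is a best-fitting tree, which may depend on the data, whose clades have joint posterior probability tending to one in probability.*

### Problem 1. Too few site classes

Suppose that sequences evolve under the general time-reversible (GTR) model with gamma-distributed rates. Analyze them under the discrete-gamma approximation (18), using the correct matrix and the correct shape parameter. Since $G$ takes infinitely many values, Eq. 1 fails for every number of categories. Condition (I) holds, so all of Theorem 1 applies. The approximation is known to bias branch lengths (19); Theorem 1 shows that it also changes the topology.

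Estimating the shape, freeing the category rates, adding invariable sites, or using finitely many frequency profiles leaves the model wrong.

### Problem 2. A wrong rate matrix

Suppose that the true matrix is not a multiple of any matrix allowed by the model. Examples are a transition bias ignored by the Jukes–Cantor model, or a nonreversible process analyzed under GTR. Theorem 1 applies even if all sites and all lineages evolve at the same rate.

### Star-tree paradox with many species

Now let the true tree be a star. Each site draws a random distribution $\nu$ on the alphabet, and the $m$ tip states are independent draws from $\nu$. We assume that $\nu$ is strictly positive with positive probability. With branch length $t$ and root state $Z$, for example, $\nu$ is row $Z$ of $e^{tG}$. Here $t$ need not be small. Ancestral polymorphism at unlinked sites is also covered, with $\nu$ determined by the ancestral allele frequencies.

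**Theorem 4.** *Fix $B$. Suppose there are no $\psi\in\Psi$ and $s\in[0,B]$ for which $\nu$ is almost surely a row of one of $e^{sQ_1},\dots,e^{sQ_k}$. There is an integer $d$, independent of $m$, such that:*

*(a) Every best-fitting tree has at least $m/d-1$ clades, all false. Under (I), that many clades have joint posterior probability tending to one in probability.*

*(b) Suppose the prior is invariant under relabeling of the species. The expected number of clades with posterior probability above $1/2$ in both of two independent datasets is at most $1/2+O(1/m)$.*

Thus two replicate analyses are each certain of linearly many clades, and on average they agree on fewer than one.

## Discussion

### High posterior probabilities in large phylogenies

The results support the proposal of Yang and Zhu that misspecification is a source of spurious certainty, and they strengthen it. No tie between trees is needed, and the overconfidence is not confined to a range of sequence lengths. A large tree contains many small radiations, and in almost all of the ladders the true arrangement is not the least wrong.

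### Priors and richer models

Polytomy priors (3) and priors that shrink with the data size (5) were designed for the star-tree paradox under a correct model. Under a wrong model, the false branches gain an amount of log likelihood proportional to $n$. A prior can resist this only by giving exponentially small mass to an open set of trees. Enlarging a finite mixture changes the constants, but not the conclusion, until Eq. 1 holds.

The results have limits. We let $n\to\infty$ for a given large tree, and the constants obtained are far too small to estimate error rates in real data. We do not cover errors confined to class weights, analyses with infinitely many classes, rate matrices with some zero off-diagonal entries, or analyses that enforce a clock.

### Non-Bayesian methods

Resampling can moderate the polarization caused by ties (8, 9). It cannot remove the errors of Theorem 1, since every best-fitting tree has them. If the best-fitting trees all have the same clades, Proposition 3 shows that each of their false clades has bootstrap support tending to 100%. Agreement between bootstrap and posterior support is then no safeguard.

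## SI Appendix

### Notation and two lemmas

Let $\lambda$ bound the exit rates of all matrices in the model. For a nonzero class matrix $Q$, write $P(u)=e^{uQ}$. With $c_0=\min(1,\lambda_0)e^{-\lambda}$, all states $y,z$ and all $u\ge0$ satisfy

$$P_{yz}(u)\ge c_0\min(1,u),\qquad P_{yy}(u)\ge e^{-\lambda u},\qquad P'_{yz}(u)\ge-\lambda P_{yz}(u).\tag{S1}$$

By the first bound, the chains converge to stationarity at a uniform exponential rate. Hence

$$|\log P_{yz}(B+u)-\log P_{yz}(B)|\le\eta_B\min(1,u),\qquad \eta_B\to0\text{ as }B\to\infty.\tag{S2}$$

Fix a best-fitting $\theta$. Since $p>0$, we have $f_\theta>0$. Write $f_\theta=q+q^0$, where $q^0$ is the contribution of the invariable class, if any. Then $q>0$. Conditional probabilities $q(\cdot\mid\cdot)$ refer to the mixture of the nonzero classes.

We use the following probability space. First generate a site $x$ from the true process. Then draw a *fitted history*, consisting of a class $Q$ and states at all nodes of $\theta$, from its conditional distribution given $x$ under $\theta$. Let $V$ be the event $Q\ne0$. It occurs whenever $x$ is not constant.

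If $\theta'$ has the same $\psi$ as $\theta$, Jensen's inequality, used as in the EM algorithm (20), gives

$$0\ge\ell(\theta')-\ell(\theta)\ge\mathbb E\left[\log\frac{q'(x)}{q(x)};V\right].\tag{S3}$$

For a branch of length $u$, we have $\partial_u\ell=\mathbb E[\partial_u\log q(x);V]$. This is at most zero if $u<B$, and is zero if $0<u<B$. By Eq. S1, the integrand is always at least $-\lambda$.

**Lemma 1.** *Let a branch of $\theta$ have small positive length $u$, and let $y,z$ be the fitted states at its upper and lower ends. Then*

$$\mathbb P(y\ne z)=u\,\{\mathbb E[-Q_{yy};V]+O(u)\}.$$

*Proof.* We have $0=\partial_u\ell=\mathbb E[P'_{yz}(u)/P_{yz}(u);V]$. The ratio is $1/u+O(1)$ if $y\ne z$, and $Q_{yy}+O(u)$ if $y=z$. This gives $\mathbb P(y\ne z)=O(u)$, and then the formula. ∎

Suppose two tips descend from a node in state $y$ along branches of positive lengths $s_1,s_2$. To *join* them by $\varepsilon$ is to give them a common stem of length $\varepsilon$ and shorten both terminal branches by $\varepsilon$.

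**Lemma 2.** *In a nonzero class, joining multiplies the probability of the tip states $(x_1,x_2)$, given $y$, by*

$$R=1+\sum_zP_{yz}(\varepsilon)\,h_{1z}(x_1)\,h_{2z}(x_2),\qquad h_{iz}(x)=\frac{P_{zx}(s_i-\varepsilon)}{P_{yx}(s_i)}-1.\tag{S4}$$

*Moreover, $\sum_zP_{yz}(\varepsilon)h_{iz}(x)=0$.*

*Proof.* The last identity is $P(\varepsilon)P(s_i-\varepsilon)=P(s_i)$. Now expand $R=\sum_zP_{yz}(\varepsilon)(1+h_{1z})(1+h_{2z})$. ∎

### Analysis of ladders (Theorem 2)

In this section, $c$, $C$ and implied constants depend only on the true process, the model and $b$. Terms $o(1)$ refer to $t\to0$ and are uniform over trees.

Let $g$ be the largest exit rate of $G$, and let $\beta(G)>0$ be the smallest entry of $e^{bG}$. Every entry of $e^{uG}$ with $u\ge b$ lies in $[\beta(G),1-\beta(G)]$. Distinct ladders are disjoint. They evolve independently given $G$ and the true states at the upper ends of their stems.

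Choose $N\ge t^{-5}$ so large that $\mathbb E(1-\beta(G))^{N-2}\le t^3$. We may assume $J\ge N$. For any one ladder, the pattern outside it is then constant with probability at most $t^3$. In particular, $\mathbb P(V)\ge1-t^3$.

**A comparison bound.** Let $S$ be a set of ladder tips. Give each $i\in S$ a partner $i'\notin S$ in the same ladder. Form $\theta'$ as follows.

1. Remove $S$ from $\theta$ and suppress nodes of degree two.
2. Shorten to $B$ any merged branch that exceeds $B$.
3. Attach each $i\in S$ by a branch of length $t$ at the position of tip $i'$, which now has a terminal branch of length zero.

At most $|S|$ branches are shortened. Let $u_1,u_2,\dots$ be the amounts removed. Since $\mathbb P(x_i\ne x_{i'})\le Ct$, Eqs. S1–S3 give

$$\mathbb E[-\log q(x_S\mid x_{S^c});V]\le C|S|\,t\log(1/t)+\eta_B\sum_j\min(1,u_j).\tag{S5}$$

Call a ladder *intact* if none of its nine splits conflicts with a clade of $\theta$. Steps 1–6 show that fewer than $N$ ladders are intact.

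Suppose instead that $N$ ladders are intact. Pairwise compatible splits can be displayed on one tree (21). By re-resolving branches of length zero, we may therefore assume that $\theta$ contains these $N$ ladders with their true shapes.

In Steps 1–5, fix one of them, with tips $A=\{1,\dots,10\}$. Root $\theta$ outside it. Tip $i$ is attached to node $v_i$, where $v_1=v_2$, by a branch of fitted length $s_i$. The path from $v_2$ to $v_{10}$ is the *backbone*. Let $L$ be the total fitted length of the ladder, excluding its stem. Let $Z$ be the true state at the top of the true ladder.

**Step 1. The fitted ladder is short.** Apply Eq. S5 twice: with $S=\{1,\dots,9\}$ and partner 10, and with $S=\{10\}$ and partner 9. In each case at most one branch is shortened, by at most $L$.

Let $u$ be the greatest fitted distance from $v_{10}$ to a tip of $S$. Conditioning on the class and the state at $v_{10}$, Eq. S1 gives

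$$q(x_S\mid x_{S^c})\le1-c_0\min(1,u).$$

The ladder has 18 branches, so in one of the two cases $u\ge L/18$. Hence

$$c\min(1,L)\le Ct\log(1/t)+\eta_B\min(1,L).$$

For large $B_0$ and small $t$, it follows that

$$L\le\tau:=t^{0.99}.\tag{S6}$$

**Step 2. The outside data seldom rule out the true state.** Let $F$ be the event that $g\le t^{-0.01}$, that no substitution occurs on the true backbone, and that $x_{A^c}$ is not constant. Then $F\subset V$ and $\mathbb P(F^c)=O(t^3)$. Given $F$, $G$, $Z$ and $x_{A^c}$, the ten tips are independent, and each differs from $Z$ with probability at most $2\tau$.

For $W=A$ or $W=\{1,\dots,9\}$, let $q_W$ be the fitted probability $q(\,\cdot\mid x_{W^c})$ of the pattern in which every tip of $W$ has state $Z$. It is a function of $Z$ and $x_{W^c}$. We claim that

$$\mathbb E[1/q_W;F]\le C.\tag{S7}$$

Let $u$ be the fitted length of the stem of $W$. Write

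$$q_W=\sum_{Q,y,z}\phi(Q,y)\,P_{yz}(u)\,\rho_Q(z).$$

Here $\phi$ is the conditional distribution, given $x_{W^c}$, of the class and the state at the upper end of the stem. The factor $\rho_Q(z)$ is the probability of the pattern given state $z$ at the lower end. Neither depends on $u$, and $\rho_Q(Z)\ge e^{-\lambda L}\ge1/2$.

If $u=B$, then $q_W\ge c$ and Eq. S7 follows. Otherwise, use $P'=PQ$ and

$$(Q\rho_Q)(z)\ge\lambda_0\rho_Q(Z)\mathbf 1\{z\ne Z\}-\lambda\rho_Q(z)$$

to obtain $\partial_uq_W\ge\lambda_0/2-(\lambda_0+\lambda)q_W$. Thus $\partial_u\log q(x)\ge\lambda_0/(2q_W)-C$ whenever all tips of $W$ equal $Z$. On $F$, this has conditional probability at least $1/2$ given $G$, $Z$ and $x_{W^c}$. At all other sites the derivative is at least $-\lambda$. The inequality $\partial_u\ell\le0$ now gives Eq. S7.

**Step 3. Terminal branches are not too short.** Fix $i\le9$. Consider a site at which tip $i$ has a state $z\ne Z$ and the other nine tips have state $Z$.

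A fitted history producing this pattern either changes state on branch $i$ or has state $z$ at $v_i$. In the second case it needs at least two changes within the ladder: one toward tip 10, and one toward another tip below $v_i$. Therefore

$$q(x_A\mid x_{A^c})\le C(s_i+L^2).$$

Since $P'_{yz}\ge\lambda_0P_{yZ}-\lambda P_{yz}$, at such a site

$$\partial_{s_i}\log q(x)\ge\frac{c\,q_A}{s_i+L^2}-\lambda.$$

By Eq. S7 and Markov's inequality, for small enough $c$ there is probability at least $1/2$ that $F$ occurs, $q_A\ge c$, and all exit rates of $G$ are at least $c$. Given this event, tip $i$ alone differs from $Z$ with probability at least $ct$. So $\partial_{s_i}\ell\le0$ implies $ct/(s_i+L^2)\le\lambda$. As $L^2=o(t)$,

$$s_i\ge ct\qquad(i\le9).\tag{S8}$$

**Step 4. The middle of the fitted backbone has state $Z$.** Take $W=\{1,\dots,9\}$, and let $M$ count the tips of $W$ that differ from $Z$. Then $\mathbb P(M\ge3)=O(t^3)$.

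On $F$, a given pattern $x_W$ has true conditional probability at most $(2\tau)^M$. By Eqs. S1 and S8, its fitted conditional probability is at least $(ct)^Mq_W$. For $M\le2$, the ratio of the two is at most $Ct^{-0.02}/q_W$.

Let $H$ be an event concerning the fitted states at and below $v_9$; it may depend on $Z$. Its probability given $x$, $Z$ and $V$ is $q(H,x_W\mid x_{W^c})/q(x_W\mid x_{W^c})$. Summing over $x_W$ and using Eq. S7,

$$\mathbb P(H)\le Ct^{-0.02}\max_{Q,y,Z}\,q(H,\ M\le2\mid\text{class }Q,\text{ state }y\text{ at }v_9)+Ct^3.\tag{S9}$$

First let $H$ be the event that the fitted states at $v_i$ and $v_{i+1}$ differ, where $3\le i\le6$. Let $u$ be the length of that branch. At least three tips of $W$ lie on each side of it, so $H$ and $M\le2$ together require a change on a second branch. The maximum in Eq. S9 is thus at most $CuL$, and

$$\mathbb P(H)\le Cu\,t^{0.97}+Ct^3.$$

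If $u=0$, then $\mathbb P(H)=0$. Otherwise Lemma 1 gives $\mathbb P(H)\ge cu$. Hence $u=O(t^3)$ and $\mathbb P(H)=O(t^3)$.

Next let $H$ be the event that $v_3,\dots,v_7$ share a fitted state other than $Z$. If also $M\le2$, at least three of their five terminal branches carry a change. The maximum in Eq. S9 is at most $CL^3$, so $\mathbb P(H)=O(t^{2.95})$. Combining the two cases,

$$\mathbb P(\text{some fitted state at }v_3,\dots,v_7\text{ differs from }Z)=O(t^{2.9}).\tag{S10}$$

**Step 5. Tips 4 and 5 have nearly equal fitted lengths.** For $i=4,5$, Lemma 1 and Eq. S10 give

$$\mathbb P(x_i\ne Z)+O(t^{2.9})=s_i\{\mathbb E[-Q_{ZZ};V]+o(1)\}.$$

The two probabilities on the left are $O(t)$ and differ by $O(t^3)$. The expectation is bounded away from zero and infinity. With Eq. S8, we conclude that

$$s_4=at,\qquad s_5=at(1+o(1)),\qquad a\in[a_-,a_+],\tag{S11}$$

where $0<a_-<a_+$ are constants. The value of $a$ may differ among ladders.

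**Step 6. Joining tips 4 and 5 improves the fit.** Let $|\cdot|$ be the Euclidean norm on off-diagonal entries, and define

$$\delta=\min_{\psi\in\Psi,\ a\in[a_-,a_+]}\mathbb E\Big[\beta(G)\min_{1\le r\le k}|G-aQ_r|^2\Big].$$

The expectation is continuous on a compact set. It never vanishes, because the model is wrong. Thus $\delta>0$.

Put $\varepsilon=\gamma t^2$, where $\gamma\le1$ is a small constant. In all $N$ ladders simultaneously, move tip 5 to $v_4$ and join it with tip 4 by $\varepsilon$. Let $R_j^Q$ be the ratio in Eq. S4 for ladder $j$ and class $Q$, evaluated with $y$ equal to that ladder's true state $Z$.

Apply Jensen's inequality over fitted histories in Eq. S3. Each ladder contributes the logarithm of the ratio of the new to the old probability of $(x_4,x_5)$, given the history. Both probabilities lie in $[ct^2,1]$, so the logarithm is $O(\log(1/t))$. By Eq. S10, it equals $\log R_j^Q$ except with probability $O(t^{2.9})$. Since $\mathbb P(V^c)\le t^3$,

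$$0\ge\mathbb E\Big[\min_{Q\ne0}\frac1N\sum_{j=1}^N\log R_j^Q\Big]-o(t^2).$$

The minimum is over the classes of $\theta$. Taking it removes any dependence on how sites are assigned to classes.

Let $\mathcal F$ be generated by $G$ and the true states at the upper ends of the $N$ stems. Given $\mathcal F$, the summands are independent. Replacing the averages by their conditional means therefore changes the expectation by at most $kC\log(1/t)/\sqrt N=o(t^2)$. Consequently,

$$0\ge\frac1N\sum_{j=1}^N\mathbb E\Big[\min_{Q\ne0}\mathbb E(\log R_j^Q\mid\mathcal F)\Big]-o(t^2).\tag{S12}$$

Now fix $j$ and $Q$, and write $R=R_j^Q$. For $i=4,5$ and $z\ne Z$, Eq. S11 gives

$$h_{iz}(Z)=-1+O(t),\qquad h_{iz}(z)=\frac{1+o(1)}{atQ_{Zz}},\qquad h_{iz}(x)=O(1)\quad(x\ne Z,z).$$

The last identity of Lemma 2 then gives $h_{iZ}=O(\gamma t)$. Thus, if $r$ of the two tips differ from $Z$, we have $|R-1|\le C\gamma t^{2-r}$. It follows that

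$$\mathbb E[(R-1)^2\mid G,Z]\le C\gamma^2t^2(1+g^2).$$

Given $G$ and $Z$, the two tip states can be coupled with independent draws from row $Z$ of $e^{tG}$, with failure probability $O(gt^3)$. Since $e^{tG}=I+tG+O(t^2g^2)$, the mean of $h_{iz}$ under that row is

$$\frac{G_{Zz}}{aQ_{Zz}}-1+o(1)(1+g^2)\qquad(z\ne Z).$$

Also $P_{Zz}(\varepsilon)=\varepsilon Q_{Zz}(1+o(1))$. For small $\gamma$ we have $|R-1|\le1/2$, so that $\log R\ge(R-1)-(R-1)^2$. Eq. S4 now yields

$$\mathbb E[\log R\mid G,Z]\ge\gamma t^2\Big\{\sum_{z\ne Z}\frac{(G_{Zz}-aQ_{Zz})^2}{a^2Q_{Zz}}-(C\gamma+o(1))(1+g^4)\Big\}.$$

Given $\mathcal F$, every value of $Z$ has probability at least $\beta(G)$. Averaging over $Z$ therefore bounds the sum from below by $c\,\beta(G)|G-aQ|^2$. Substituting into Eq. S12,

$$0\ge\gamma t^2\{c\delta-C\gamma-o(1)\}-o(t^2).$$

Choose $\gamma$ small and then $t$ small. This is a contradiction, so fewer than $N$ ladders are intact.

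**Step 7. One branch cannot disrupt many ladders.** Let $\theta$ again be any best-fitting tree. Say that a branch *cuts* a ladder if the ladder has tips on both sides of it.

Suppose a branch cuts $K$ ladders. Let $S$ consist of their tips on its left side, and choose partners on its right side. Let $U$ be the other tips on the left. The two sides are independent under $q$, given the class $Q$ and the state $y$ at one end of the branch. Hence

$$q(x_S\mid x_{S^c})\le Y:=\sum_{Q,y}q(x_S\mid x_U,Q,y),$$

where terms with a conditioning event of probability zero are omitted.

The sum of $Y$ over $x_S$ is at most $k\kappa$. Given $G$, $x_U$ and the true states above the $K$ stems, each value of $x_S$ has probability at most $(1-\beta(G))^K$. Thus

$$\mathbb E[Y\mid G]\le k\kappa\,e^{-K\beta(G)}.$$

Choose $\beta_0>0$ with $\mathbb P(\beta(G)\ge\beta_0)\ge3/4$. Then choose $K$ with $k\kappa e^{-K\beta_0/2}\le1/4$. By Markov's inequality, with probability at least $1/4$ both $V$ occurs and $Y\le e^{-K\beta_0/2}$. Eq. S5 gives

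$$K\beta_0/8\le9K\{Ct\log(1/t)+\eta_B\},$$

which is impossible for large $B_0$ and small $t$.

Every branch therefore cuts fewer than $K$ ladders. Each of the more than $J-N$ ladders that are not intact is cut by a false clade. This proves Theorem 2. ∎

### General theory for the posterior (Proposition 3)

*Part (a).* This is the standard concentration argument (22). Let $\Theta^*$ be the compact set of best-fitting trees, and let $O$ be any open set containing it. By compactness, there are $\xi>0$ and a nonempty open set $U$ with

$$\inf_U\ell>\sup_{O^c}\ell+2\xi.$$

Let $\hat\ell$ be the log likelihood per site. If the pattern frequencies lie between $(1-r)p$ and $(1+r)p$, then $(1+r)\ell\le\hat\ell\le(1-r)\ell$. For small $r$, it follows that $\inf_U\hat\ell>\sup_{O^c}\hat\ell+\xi$. All likelihood maximizers then lie in $O$, and the posterior mass of $O^c$ is at most $e^{-n\xi}/\Pi_n(U)\to0$.

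The observed frequencies converge to $p$ almost surely, and the bootstrap frequencies do so in conditional probability. Take $O$ to be the open set of parameters containing all the clades of some best-fitting tree.

*Part (b).* We first show that the posterior concentrates on a single pattern distribution. The argument is a discrete form of the convexity bound on thermal fluctuations familiar from the theory of disordered systems.

Fix patterns $x\ne x'$, and condition on the counts of all other patterns. The count $j$ of $x$ is then binomial. Its success probability is fixed in $(0,1)$, and its number of trials $n_0$ tends to infinity. Put

$$u(\theta)=\frac{f_\theta(x)}{f_\theta(x)+f_\theta(x')}.$$

The posterior is proportional to $u^j(1-u)^{n_0-j}\Lambda(d\theta)$, where $\Lambda$ does not depend on $j$. Let $\mu_j$ and $\sigma_j^2$ be the posterior mean and variance of $u$.

For $j<n_0$, let $\bar u$ and $v$ be the mean and variance of $u$ under the probability measure proportional to $u^j(1-u)^{n_0-1-j}\Lambda$. Reweighting by $u$ or by $1-u$ gives

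$$\mu_{j+1}=\bar u+\frac v{\bar u},\qquad \mu_j=\bar u-\frac v{1-\bar u},\qquad \sigma_j^2\le\frac v{1-\bar u}\le\mu_{j+1}-\mu_j.$$

Hence $\sum_{j=0}^{n_0}\sigma_j^2\le5/4$. Every binomial probability is $O(n_0^{-1/2})$, so the expected posterior variance of $u$ tends to zero.

This holds for every pair of patterns. By part (a), the posterior also concentrates where $f_\theta$ is bounded away from zero. Two independent posterior draws therefore satisfy $|f_\theta-f_{\theta'}|\to0$ in probability.

By (I) and compactness, each $\theta^*\in\Theta^*$ has a radius $r>0$ such that every $\theta$ with $|f_\theta-f_{\theta^*}|<2r$ contains all the clades of $\theta^*$. Finitely many of the sets $\{\theta:|f_\theta-f_{\theta^*}|<r\}$ cover $\Theta^*$. With probability tending to one, a posterior draw lies in one of them, and nearly all the posterior mass lies in the corresponding set of radius $2r$. Its center is the required tree. ∎

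*Verification of (I).* Suppose the classes have matrices $r_iQ$ and a common stationary distribution, with the rates $r_i$ and weights $w_i$ fixed. Let $-\omega$ be the nonzero eigenvalue of $Q$ closest to zero. For two tips at distance $D$, the second largest eigenvalue of their transition matrix is $\sum_iw_ie^{-r_i\omega D}$, which is strictly decreasing in $D$. The pattern distribution thus determines all distances up to a common factor (23), and these determine the clades (21).

### Analysis of birth–death trees (Theorem 1)

We use the following representation (24, 25). Condition a reconstructed constant-rate birth–death tree on its time of origin $T$ and on $m$ tips. Its tips can be ordered from left to right so that the ages of the common ancestors of the $m-1$ consecutive pairs are independent and identically distributed. Their common density is positive and continuous on $[0,T]$. The common ancestor of any two tips has the largest of the ages between them.

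Take $b=T/4$, and fix $t$ small enough for Theorem 2 with $t+t^3\le b$. Divide the ages into disjoint blocks of eleven. Suppose that in some block the first and last ages exceed $T/2$, while the nine between them are increasing and lie in $[t,t+t^3]$. The ten enclosed tips then form a $t$-ladder.

These events are independent across blocks and have a fixed positive probability. By Hoeffding's inequality, the tree contains at least $c'm$ ladders except with probability $e^{-c'm}$, for some $c'>0$ and all large $m$. Theorem 2 gives part (a). Proposition 3 gives parts (b) and (c). ∎

### Analysis of the star tree (Theorem 4)

Constants may now depend on $B$. Let $\mathcal R(\psi,s)$ be the set of rows of $e^{sQ_1},\dots,e^{sQ_k}$. By the hypothesis and compactness,

$$\delta'=\min_{\psi,s}\mathbb E\operatorname{dist}(\nu,\mathcal R(\psi,s))^2>0.$$

Contract the zero-length internal branches of a best-fitting tree. Suppose some node carries $r\ge4$ tips whose fitted lengths lie in $[s-\zeta,s]$, where $0<s\le B$. Let $\hat\nu$ be the empirical distribution of their states at a site, so that $\mathbb E|\hat\nu-\nu|^2\le1/r$.

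For a pair of these tips, raise both lengths to $s$ and join them by $\varepsilon=\gamma s^2$, with $\gamma$ small. By Eq. S1, raising the lengths costs at most $2\lambda\zeta$ in the log probability of any fitted history.

Fix a nonzero class and the state $y$ at the node. In Lemma 2 the two tips now have the same functions $h_z$, with $|h_z|\le C/s$ and $|h_y|\le C\varepsilon/s$. Thus $|R-1|\le C\gamma$. Put $\bar h_z=\sum_x\hat\nu(x)h_z(x)$. Summing Eq. S4 over all ordered pairs and subtracting the diagonal terms gives

$$\frac1{r(r-1)}\sum_{i\ne j}\log R(x_i,x_j)\ge\sum_zP_{yz}(\varepsilon)\bar h_z^2-\frac{C\gamma}{r}-C\gamma^2.\tag{S13}$$

Now $\bar h=P(s-\varepsilon)w$, where $w(x)=\hat\nu(x)/P_{yx}(s)-1$. The inverse of $P(s-\varepsilon)$ is uniformly bounded, so $|w|\le C|\bar h|$. For $x\ne y$,

$$|\hat\nu(x)-P_{yx}(s)|\le\lambda s\,|w(x)|.$$

Both distributions sum to one, so $|\hat\nu-P_{y\cdot}(s)|\le Cs|\bar h|$. Since $P_{yz}(\varepsilon)\ge c\varepsilon$, the first term on the right of Eq. S13 is at least

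$$c\gamma\operatorname{dist}(\hat\nu,\mathcal R(\psi,s))^2.$$

The resulting bound also holds when the fitted class is invariable. In that case the move has no effect, and $\hat\nu$ is a row of the identity matrix.

By Jensen's inequality over fitted histories, the change in $\ell$, averaged over pairs, is at least

$$c\gamma(\delta'/2-1/r)-C\gamma/r-C\gamma^2-2\lambda\zeta.$$

Choose $\gamma$ small, and then $r$ large and $\zeta$ small with $B/\zeta$ an integer. The bound is positive, contradicting optimality.

Divide $[0,B]$ into intervals of length $\zeta$. It follows that no node carries $d=rB/\zeta$ tips. The contracted tree therefore has at least $m/d$ internal nodes and at least $m/d-1$ clades. Proposition 3 completes part (a).

For part (b), clades with posterior probability above $1/2$ are pairwise compatible. At most $m/j$ of them have a smaller side of size $j$. Let $D_j$ be the number of splits of that size. It equals $\binom mj$, or half of this if $j=m/2$. By symmetry, each such split is supported with probability at most $m/(jD_j)$. The expected number supported by two independent datasets is therefore at most

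$$\sum_{j=2}^{\lfloor m/2\rfloor}\frac{(m/j)^2}{D_j}=\frac12+O(1/m).\qquad∎$$

## References

1. Suzuki Y, Glazko GV, Nei M (2002) *Proc Natl Acad Sci USA* 99:16138–16143.
2. Huelsenbeck JP, Rannala B (2004) *Syst Biol* 53:904–913.
3. Lewis PO, Holder MT, Holsinger KE (2005) *Syst Biol* 54:241–253.
4. Steel M, Matsen FA (2007) *Mol Biol Evol* 24:1075–1079.
5. Yang Z (2007) *Mol Biol Evol* 24:1639–1655.
6. Susko E (2008) *Syst Biol* 57:602–612.
7. Yang Z, Zhu T (2018) *Proc Natl Acad Sci USA* 115:1854–1859; arXiv:1810.05398.
8. Huggins JH, Miller JW (2023) *Bayesian Anal* 18:79–104; arXiv:2007.14845.
9. Huang J, Liu Y, Zhu T, Yang Z (2021) *Syst Biol* 70:774–785.
10. Xia X (2018) *AIMS Genet* 5:212–223.
11. Chang JT (1996) *Math Biosci* 134:189–215.
12. Štefankovič D, Vigoda E (2007) *J Comput Biol* 14:156–189; arXiv:q-bio/0609038.
13. Matsen FA, Steel M (2007) *Syst Biol* 56:767–775; arXiv:0704.2260.
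14. Roch S, Steel M (2015) *Theor Popul Biol* 100:56–62; arXiv:1409.2051.
15. Hendy MD, Penny D (1989) *Syst Zool* 38:297–309.
16. Neyman J, Scott EL (1966) *Bull Int Stat Inst* 41:477–497.
17. Chesher A (1984) *Econometrica* 52:865–872.
18. Yang Z (1994) *J Mol Evol* 39:306–314.
19. Ferretti L, et al. (2024) Biased estimates of phylogenetic branch lengths resulting from the discretised Gamma model of site rate heterogeneity. *bioRxiv*.
20. Dempster AP, Laird NM, Rubin DB (1977) *J R Stat Soc B* 39:1–38.
21. Semple C, Steel M (2003) *Phylogenetics* (Oxford Univ Press).
22. Berk RH (1966) *Ann Math Stat* 37:51–58.
23. Waddell PJ, Steel MA (1997) *Mol Phylogenet Evol* 8:398–414.
24. Gernhard T (2008) *J Theor Biol* 253:769–778.
25. Lambert A, Stadler T (2013) *Theor Popul Biol* 90:113–128.
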